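# A Secant Law for Repeated Truncated SVD of Column-Partitioned Matrices with an Initial Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank-$k$ truncated SVD of $A=[A_1,\dots,A_s]$ built one block at a time in exact arithmetic, assuming $\sigma_k(A_1)\ge R\sigma_{k+1}(A)$ with $R>1$. Let $\Gamma$ be the worst ratio of its spectral error to the optimal error. Suppose that $R\to\infty$, that $k\le s$, and that $\ln k/(2\pi R)$ and $\ln(s/k)/(2\pi R)$ have finite limits $\alpha$ and $\beta$. With $\theta=\alpha+\arctan\beta$, we prove that $\Gamma\to\sec\theta$ if $\theta<\pi/2$, and that $\Gamma=e^{\pi R(\theta-\pi/2)+o(R)}$ otherwise. For $k\ge s-1$ we determine $\Gamma$ up to absolute constants for all $R$ and $s$. In that case there is a transition at $s=e^{\pi^2R}$, after which $\Gamma$ grows like $\sqrt s$. The results extend to matrices with approximate low-rank-plus-shift structure.

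## 1. Introduction

When the columns of a matrix arrive in groups, as documents do in latent semantic indexing, one often stores only a truncated SVD of the columns seen so far [10]. Write $\mathrm{best}_k$ for the rank-$k$ truncated SVD and $\|\cdot\|$ for the spectral norm. For a real matrix $A=[A_1,\dots,A_s]$ with $s\ge2$ nonempty blocks, the method computes
$$B_1=\mathrm{best}_k(A_1),\qquad B_t=\mathrm{best}_k([B_{t-1},A_t]),\quad t=2,\dots,s.$$

Zhang and Zha [13], building on [11], showed that truncating blocks does not change the final truncated SVD when $A^TA-\sigma^2I$ is positive semi-definite of rank $k$. For two blocks, and with this structure holding only up to $\epsilon$, they bounded the change by $O(\sqrt\epsilon)$. They improved the bound to $O(\epsilon)$ when each block has $k$ singular values well above $\sigma$ [13, Theorems 3.9 and 3.10]. We ask how far such bounds can be extended to repeated truncation.

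We keep their assumption on $A$ and impose their gap assumption on the first block, as in [13, Corollary 3.4]. Given $0<\epsilon\le\sigma^2$ and $\lambda>\epsilon$, call $A$ *admissible* if
$$|\lambda_j(A^TA-\sigma^2I)|\le\epsilon\quad(j>k),\qquad \lambda_k(A_1^TA_1-\sigma^2I)\ge\lambda,$$
where eigenvalues are listed in nonincreasing order. Define $R$, $\Gamma$ and $\Delta$ by
$$R^2=\frac{\lambda+\epsilon}{2\epsilon},\qquad \sup\|A-B_s\|^2=\sigma^2-\epsilon+2\epsilon\Gamma^2,\qquad \Delta=\sup\|\mathrm{best}_k(A)-B_s\|.$$
The suprema are over admissible matrices of all dimensions and block widths. We shall see that $\Gamma$ depends only on $k,s,R$. Taking $\sigma^2=\epsilon$ shows that it is also the best constant in
$$\|A-B_s\|\le\Gamma\,\sigma_{k+1}(A)\quad\text{whenever}\quad\sigma_k(A_1)\ge R\,\sigma_{k+1}(A)>0.$$

**THEOREM 1.1.** *Let $R\to\infty$, with $1\le k\le s$ varying so that*
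$$\frac{\ln k}{2\pi R}\to\alpha<\infty,\qquad\frac{\ln(s/k)}{2\pi R}\to\beta<\infty .$$
*Put $\theta=\alpha+\arctan\beta$.*

*(a) If $\theta<\pi/2$, then $\Gamma\to\sec\theta$. If also $\sigma^2/\lambda\to0$, then $\Delta/\sqrt{2\epsilon}\to\tan\theta$.*

*(b) If $\theta\ge\pi/2$, then $\Gamma\to\infty$ and $R^{-1}\ln\Gamma\to\pi(\theta-\pi/2)$. If also $\sigma^2/\lambda\to0$, the same holds with $\Delta/\sqrt{2\epsilon}$ in place of $\Gamma$.*

**THEOREM 1.2.** *For all $R>1$, $s\ge2$ and $k\ge s-1$,*
$$\Gamma\asymp\frac{R}{1+(\pi^2R-\ln s)_+}+Re^{-\pi^2R/2}\sqrt s,$$
*where $\asymp$ means inequality in both directions up to absolute constants. The upper bound holds for every $k$.*

Thus, for fixed $0<\delta<1$, a ratio $R\ge(1+\delta)\pi^{-2}\ln s$ keeps $\Gamma$ bounded at every rank. A ratio $R\le(1-\delta)\pi^{-2}\ln s$ allows $\Gamma\ge cs^{\delta/2}$ at rank $s-1$. All our lower bounds use updates by single columns.

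The closest earlier work is the following. Chahlaoui, Gallivan and Van Dooren [3] bound the errors in the computed singular values and subspaces by means of the discarded part $\|A-B_s\|$. The standard a priori estimate for that part is $\Gamma\le\sqrt s$. For truncation at a tolerance, Y. Zhang [12] replaced the linear accumulation bound of Fareed and Singler [6] by a square-root bound and showed that it is attained. That bound makes no use of an initial gap. Price and Xun [9] proved that a polylogarithmic spectral ratio suffices for a different algorithm, Oja's method, at rank one. To our knowledge, the dependence of $\Gamma$ on the gap has not been determined before.

Section 2 reduces the problem to quadratic inequalities for a triangular matrix. Section 3 derives the upper bounds from a Cayley transform of that matrix. Section 4 constructs matching examples from Toeplitz matrices.

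## 2. Necessary Conditions and Sufficient Conditions

We first remove the shift. Put
$$H=\frac{A^TA-(\sigma^2+\epsilon)I}{2\epsilon},\qquad g=R^2-1=\frac{\lambda-\epsilon}{2\epsilon},$$
and let $H_{11}$ be the diagonal block of $H$ belonging to $A_1$. Admissibility means
$$H\succeq-I,\qquad\lambda_{k+1}(H)\le0,\qquad\lambda_k(H_{11})\ge g.\tag{2.1}$$
Every symmetric $H$ satisfying (2.1) arises from the admissible matrix $A=(2\epsilon H+(\sigma^2+\epsilon)I)^{1/2}$.

As in [2], we view an update as a Rayleigh–Ritz step. Let $\mathcal E_t$ be the coordinate subspace of block $t$. Starting from $\mathcal V_0=\{0\}$, form the orthogonal decompositions
$$\mathcal V_{t-1}\oplus\mathcal E_t=\mathcal V_t\oplus\mathcal W_t,$$
where $\mathcal V_t$ belongs to the $k$ largest eigenvalues of the compression of $H$ to the left side. By interlacing and induction, these eigenvalues are at least $g$, and the others lie in $[-1,0]$. Hence every truncation is unique. Moreover $[B_t,0]=AP_t$, where $P_t$ is the orthogonal projector onto $\mathcal V_t$.

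Choose orthonormal bases $W_t$ of the $\mathcal W_t$, and set
$$W=[W_1,\dots,W_s],\qquad M=W^THW.$$
Then $A-B_s=AWW^T$, so
$$\Gamma^2=\sup\|M+I\|.$$
Let $D$ be the block diagonal part of $M$, and let $T$ be its block upper triangular part, including $D$. We have $-I\preceq D\preceq0$ and $M+I\succeq0$.

NOTE. A subscript $J$, for an interval $J\subset\{1,\dots,s\}$, means restriction to the blocks indexed by $J$. A subscript $+$ denotes the positive part of a number or of a symmetric matrix.

Since $M+I\succeq0$, every partition into intervals satisfies
$$\|M+I\|\le\sum_J\|M_J+I\|.\tag{2.2}$$
The partition into single indices gives $\Gamma\le\sqrt s$. The gap imposes a further restriction on $M$.

**THEOREM 2.1.** *Let $A$ be admissible, let $F$ be an orthonormal basis of $\mathcal V_1$, and put $Y=W^TF$. Then $\|Y\|\le1$, $\|Y\|_F^2\le k$, and for every interval $J$,*
$$M_J\preceq g^{-1}T_J^TY_JY_J^TT_J.$$

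*Proof.* The bounds on $Y$ are immediate. Put $F_t=F-\sum_{j\le t}W_jY_j$, where $Y_j=W_j^TF$. Since
$$\mathcal E_1\oplus\dots\oplus\mathcal E_t=\mathcal V_t\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_t,$$
the columns of $F_t$ lie in $\mathcal V_t$ for $t\ge1$. Therefore $F_t^THW_t=0$, and
$$F_{t-1}^THF_{t-1}=F_t^THF_t+Y_t^TM_{tt}Y_t\preceq F_t^THF_t .$$
It follows that $F_t^THF_t\succeq gI$ for all $t\ge0$.

Let $J$ begin at $r+1$. For $t\in J$ we have $F_r=F_t+\sum_{r<j\le t}W_jY_j$, which gives
$$F_r^THW_J=Y_J^TT_J.\tag{2.3}$$
The matrix $[F_r,W_J]^TH[F_r,W_J]$ has at most $k$ positive eigenvalues, and its leading $k\times k$ block is at least $gI$. The Schur complement of that block is therefore negative semi-definite. With (2.3), this proves the assertion. □

It is convenient to work with
$$U=T+\tfrac12(I-D).$$
Then $U+U^T=M+I$ and $\|U-T\|\le1$, and the diagonal blocks of $U$ have norm at most $1/2$.

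**COROLLARY 2.2.** *If $\rho>1$ and $\|Y_J\|^2\le g/(\rho^2-1)$, then $X=U_J$ satisfies*
$$0\preceq X+X^T\preceq\frac{\rho}{\rho-1}\Big(I+\frac{X^TX}{\rho^2}\Big).\tag{2.4}$$
*In particular, (2.4) always holds with $\rho=R$.*

*Proof.* Let $x$ be a unit vector and $b=\|Xx\|$. By Theorem 2.1 and the inequality $2b\le(\rho^2+b^2)/\rho$,
$$0\le x^T(M_J+I)x\le1+\frac{(b+1)^2}{\rho^2-1}=\frac{\rho^2+b^2+2b}{\rho^2-1}\le\frac{\rho^2+b^2}{\rho(\rho-1)}.\qquad\square$$

Adding a second inequality gives a sufficient condition for a matrix to occur as $M$.

**THEOREM 2.3.** *Let $p=s-1$. Let $M$ be a symmetric $p\times p$ matrix with diagonal entries less than $g$, and let $T$ be its upper triangular part, diagonal included. Suppose that $Y\in\mathbb R^{p\times k}$, $\|Y\|<1$, and*
$$M\preceq\frac{T^TYY^TT}{g},\qquad M+I\succeq\frac{(T+I)^TYY^T(T+I)}{g+1}.\tag{2.5}$$
*Then $M=W^THW$ for an admissible $A$ in which $A_1$ has $k$ columns and all other blocks have one. In particular, $\Gamma^2\ge\|M+I\|$.*

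*Proof.* Define an upper triangular matrix $[F,W]$ by Cholesky factorization, and then define $H$, through
$$[F,W]^T[F,W]=\begin{bmatrix}I&Y^T\\Y&I\end{bmatrix},\qquad [F,W]^TH[F,W]=\begin{bmatrix}gI&Y^TT\\T^TY&M\end{bmatrix}.$$
Taking Schur complements in $H$ and $H+I$, we see from (2.5) that $H$ has exactly $k$ positive eigenvalues and that $H+I\succeq0$. Also $H_{11}=gI$. Thus (2.1) holds.

Write $w_j$ for the columns of $W$ and $y_j^T$ for the rows of $Y$. The columns of $F_t=F-\sum_{j\le t}w_jy_j^T$ span the orthogonal complement of $w_1,\dots,w_t$ in the first $k+t$ coordinates. Furthermore,
$$F_t^THw_t=Y^TTe_t-\sum_{j\le t}y_jM_{jt}=0.$$
Suppose that the subspace kept after $t-1$ updates is the range of $F_{t-1}$, as it is for $t=1$. Adding the next coordinate gives $\mathrm{range}(F_t)\oplus\mathrm{span}(w_t)$. The vector $w_t$ is an eigenvector of the compression of $H$ to this space, with eigenvalue $M_{tt}<g$. So $w_t$ is the discarded vector, and induction finishes the proof. □

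The same quantities control the distance from the true truncated SVD.

**LEMMA 2.4.** *Every admissible $A$ satisfies*
$$\|M+I\|-1\le\frac{\|\mathrm{best}_k(A)-B_s\|^2}{2\epsilon}\le\frac{\lambda+\sigma^2}{\lambda-\epsilon}\min\Big\{\|M+I\|,\frac{(\|U\|+2)^2}{g}\Big\}.$$

*Proof.* Write $H=H_+-H_-$, so that $0\preceq H_-\preceq I$. Let $P$ be the orthogonal projector onto the $k$-dimensional range of $H_+$. Then
$$\mathrm{best}_k(A)-B_s=AP(I-P_s)-A(I-P)P_s.$$
The two terms have orthogonal column spaces and orthogonal row spaces. Since $\|P(I-P_s)\|=\|(I-P)P_s\|$ and $\sigma_k(A)\ge\sigma_{k+1}(A)$, the first has the larger norm. Hence the norm of the difference is $\|APW\|$.

Now $PA^TAP=2\epsilon H_++(\sigma^2+\epsilon)P$ and $P\preceq H_+/g$. With $Z=H_+^{1/2}W$, we obtain
$$\|Z\|^2\le\frac{\|APW\|^2}{2\epsilon}\le\frac{\lambda+\sigma^2}{\lambda-\epsilon}\|Z\|^2.$$
We also have $M\preceq Z^TZ\preceq M+I$. Finally, $H_+^{1/2}F$ has $k$ singular values at least $\sqrt g$, so its range contains that of $Z$. By (2.3),
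$$\sqrt g\,\|Z\|\le\|F^TH_+W\|=\|Y^TT+F^TH_-W\|\le\|U\|+2.\qquad\square$$

## 3. Perturbation Analysis

Inequality (2.4) says that a Cayley transform of $X$ is nearly orthogonal. That transform is also block triangular, which limits how far it can turn a vector. For invertible $S$, let $\angle S\in[0,\pi]$ be the largest angle between $x$ and $Sx$ over real $x\ne0$.

We need two lemmas. The first is the known estimate for triangular truncation [1, 8], and we include a proof for blocks.

**LEMMA 3.1.** *Let $X$ have $q\times q$ blocks, with square diagonal blocks. Let $\mathcal T(X)$ be its strictly upper block triangular part plus half its block diagonal part. Then $\|\mathcal T(X)\|\le(2+\pi^{-1}\ln q)\|X\|$.*

*Proof.* Put $\omega_l=(2l-1)\pi/(2q)$. For $d\ge1$ we have $\cot\omega\sin2d\omega=1+2\sum_{j=1}^{d-1}\cos2j\omega+\cos2d\omega$. Also $\sum_{l=1}^q\cos2j\omega_l=0$ for $0<j<q$. Hence
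$$\operatorname{sign}d=\frac1q\sum_{l=1}^q\cot\omega_l\,\sin2d\omega_l,\qquad|d|<q.$$
Multiplying block $(i,j)$ by $\sin2(j-i)\omega$ does not increase the norm, because this operation is a difference of two unitary similarities divided by $2\mathrm i$. Furthermore,
$$\frac1q\sum_l|\cot\omega_l|\le\frac4\pi\sum_{l\le q/2}\frac1{2l-1}\le\frac{4+2\ln q}{\pi}.$$
The result follows because $\mathcal T$ multiplies block $(i,j)$ by $(1+\operatorname{sign}(j-i))/2$. □

Logarithmic norm bounds for Cholesky factors appear in [4, 5]. We need a bound on angles with the exact leading constant. To obtain it we add up angles along a path of matrices, an idea that goes back to Krein [7].

**LEMMA 3.2.** *Let $S$ be block upper triangular, with diagonal blocks $S_1,\dots,S_q$ and singular values in $[e^{-\ell},1]$. Then*
$$\angle S\le\max_j\angle S_j+\ell\,(4+\pi^{-1}\ln q).$$

*Proof.* Put $C=S^TS$. For $0\le\tau\le1$, let $K(\tau)$ be the upper triangular Cholesky factor of $C^\tau$. The matrix $SK(1)^{-1}$ is orthogonal and block triangular, hence block diagonal. Let $\Omega$ be the skew-symmetric part of the block diagonal of $K'K^{-1}$, and solve
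$$Q'=-Q\Omega,\qquad Q(1)=SK(1)^{-1}.$$
Then $Q(\tau)$ is orthogonal and block diagonal. The path $S(\tau)=Q(\tau)K(\tau)$ satisfies $S(1)=S$ and $S(\tau)^TS(\tau)=C^\tau$. Its generator
$$G=S'(\tau)S(\tau)^{-1}=Q(K'K^{-1}-\Omega)Q^T$$
is block upper triangular with symmetric diagonal blocks. Thus $G=\mathcal T(G+G^T)$.

Differentiating $S(\tau)^TS(\tau)=C^\tau$ shows that $G+G^T$ is orthogonally similar to $\ln C$, whose spectrum lies in $[-2\ell,0]$. Consequently the diagonal blocks of $G$ have norm at most $\ell$, and
$$\|G\|\le\|\mathcal T(G+G^T+\ell I)\|+\ell/2\le\ell\,(5/2+\pi^{-1}\ln q).$$
The direction of $S(\tau)x$ moves with angular speed at most $\|G\|$. Therefore
$$\angle S\le\angle S(0)+\ell\,(5/2+\pi^{-1}\ln q).$$
The same reasoning on a diagonal block gives $\angle S_j(0)\le\angle S_j+\ell$. Since $S(0)$ is orthogonal and block diagonal, $\angle S(0)=\max_j\angle S_j(0)$. □

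**THEOREM 3.3.** *There is an absolute constant $c_0\ge3\pi^2$ with the following property. If $X$ is block upper triangular with diagonal blocks $X_1,\dots,X_q$ and satisfies (2.4) for some $\rho>1$, then*
$$\arctan\frac{\|X\|}\rho\le\max_j\arctan\frac{\|X_j\|}\rho+\frac{\ln q+c_0}{2\pi\rho}.$$

*Proof.* We may assume $\rho>3$ and $\ln q<\pi^2\rho$, since otherwise the last term is at least $\pi/2$. Put $S=(\rho I-X)(\rho I+X)^{-1}$. For a unit vector $x$, write
$$\|Xx\|=\rho\tan\phi,\qquad c=\frac{\rho\,x^T(X+X^T)x}{\rho^2+\|Xx\|^2}.$$
Then $\|(\rho I\mp X)x\|^2=(\rho^2+\|Xx\|^2)(1\mp c)$. Condition (2.4) says that $0\le c\le1/(\rho-1)$ for all $x$. It is therefore equivalent to the singular values of $S$ lying in $[e^{-\ell},1]$, where
$$\ell=-\tfrac12\ln(1-2/\rho)=\rho^{-1}+O(\rho^{-2}).$$

The angle $\vartheta$ between $(\rho I+X)x$ and $(\rho I-X)x$ satisfies $\cos2\phi=\cos\vartheta\cos\gamma$, with $\gamma=\arcsin c$. Thus $2\phi,\vartheta,\gamma$ are the sides of a right spherical triangle, and $|2\phi-\vartheta|\le\gamma$. Maximizing over $x$ gives
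$$\Big|\angle S-2\arctan\frac{\|X\|}\rho\Big|\le\arcsin\frac1{\rho-1}.$$
The diagonal blocks $S_j$ are the Cayley transforms of the $X_j$. Their singular values also lie in $[e^{-\ell},1]$, because $S_j$ and $S_j^{-1}$ are submatrices of $S$ and $S^{-1}$. Hence the last inequality holds for each pair $S_j,X_j$ as well. Now apply Lemma 3.2, and note that $\rho^{-2}\ln q=O(\rho^{-1})$. □

**COROLLARY 3.4.** *With $J$ and $\rho$ as in Corollary 2.2, and $c_1=c_0+\pi$,*
$$\arctan\frac{\|U_J\|}{\rho}\le\frac{\ln|J|+c_1}{2\pi\rho}.$$

REMARK. If $\ln s+c_1<\pi^2R$, Lemma 2.4 now gives, for every $k$,
$$\Delta\le\frac{2\epsilon\sqrt{\lambda+\sigma^2}}{\lambda-\epsilon}\Big(2+R\tan\frac{\ln s+c_1}{2\pi R}\Big).$$
For fixed $s,\lambda,\sigma$ this is $O(\epsilon)$, as in [13, Theorem 3.10], and it does not involve $\|A\|$.

**The Upper Bound in Theorem 1.2.** Put $L=\pi^2R-\ln s$. If $L\ge c_1+1$, then $R>3$, and Corollary 3.4 gives $\|U\|/R\le2\pi R/(L-c_1)$. By (2.4),
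$$\|M+I\|=O\big(R^2/(1+L)^2\big).$$
If $L<c_1+1$, divide the indices into intervals of length at most $s_0=\max\{1,\lfloor e^{\pi^2R-c_1-1}\rfloor\}$. Each has $\|M_J+I\|=O(R^2)$, by the same argument or because it is a single index. By (2.2),
$$\|M+I\|=O(R^2\lceil s/s_0\rceil)=O\big(R^2+R^2se^{-\pi^2R}\big).\qquad\square$$

**The Upper Bounds in Theorem 1.1.** The rank enters through $\|Y\|_F^2\le k$. Give index $t$ the weight $(R^2+1)\|Y_t\|_F^2+k/s$. The total weight is at most $k(R^2+2)$.

Form groups from left to right. Each group is the longest available interval of weight at most one, or a single index whose weight exceeds one. Two consecutive groups together weigh more than one, so the number $q$ of groups satisfies
$$q\le2k(R^2+2)+1,\qquad\frac{\ln q}{2\pi R}\le\alpha+o(1).$$
A group with one index has $\|U_J\|\le1/2$. Any other group has $|J|\le s/k$ and $\|Y_J\|^2\le1/(R^2+1)=g/(R^4-1)$. Corollary 3.4 with $\rho=R^2$ then gives
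$$\|U_J\|\le R^2\tan\frac{\ln(s/k)+c_1}{2\pi R^2}=(\beta+o(1))R.$$
Next apply Theorem 3.3 with $\rho=R$, using the groups as blocks. For a union $J$ of at most $q'$ consecutive groups,
$$\arctan\frac{\|U_J\|}R\le\arctan\beta+\frac{\ln q'}{2\pi R}+o(1),\tag{3.1}$$
uniformly over admissible matrices.

If $\theta<\pi/2$, take $q'=q$. Then $\|U\|/R\le\tan\theta+o(1)$, and (2.4) gives $\|M+I\|\le\sec^2\theta+o(1)$.

If $\theta\ge\pi/2$, fix a small $\eta>0$ and take $q'=\lfloor e^{2\pi R(\pi/2-\arctan\beta-\eta)}\rfloor$. By (3.1) and (2.4), $\|M_J+I\|$ is bounded in terms of $\eta$ alone. Hence (2.2) gives
$$\Gamma^2=O_\eta(\lceil q/q'\rceil)\le e^{2\pi R(\theta-\pi/2+\eta+o(1))},$$
and we let $\eta\to0$. In both cases Lemma 2.4 supplies the upper bound for $\Delta$. □

## 4. Extremal Examples

We now construct solutions of (2.5). Throughout, $p=s-1$ and $a=\sqrt g$.

For a function or measure $f$ on the unit circle, let $\mathrm{Toep}(f)=(\hat f(j-i))_{i,j=1}^p$. On functions analytic in the closed disc, the map $\mathrm{Toep}$ is multiplicative and its values are upper triangular. For such functions we also have
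$$\mathrm{Toep}(f)^*\,\mathrm{Toep}(f)\preceq\mathrm{Toep}(|f|^2),\tag{4.1}$$
since $\mathrm{Toep}(f)$ is a compression of multiplication by $f$. All symbols below have real Fourier coefficients.

We identify the strip $\mathcal S=\{\zeta=x+\mathrm iy:0<x<1/2\}$ with the unit disc through $z=\tan\pi(\zeta-1/4)$.

**THEOREM 4.1.** *Let $\psi$ be analytic on $\mathcal S$ and real on $(0,1/2)$, with $0<\operatorname{Re}\psi\le a/(2R^2)$. Put $u=a\tanh\psi$, and let $\nu$ be the positive measure on the circle whose Poisson integral is $2\operatorname{Re}u$. If $N=\mathrm{Toep}(\nu)$ has at most $k$ eigenvalues in $[1,\infty)$, then for every $x+\mathrm iy\in\mathcal S$,*
$$\Gamma^2\ge\|N\|\ge2\operatorname{Re}u(x+\mathrm iy)\,\tanh\frac{p\sin2\pi x}{2\cosh2\pi y}.\tag{4.2}$$

*Proof.* Regard $u$ as a function of $z$. Then $0<u(0)<1/2$. Define
$$c=1-u(0),\qquad d=2c-1,\qquad w=u-c,\qquad\mu=2\operatorname{Re}u-1=2\operatorname{Re}w+d.$$
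Here $0<d<1$ and $w(0)=-d$. The identity $2\operatorname{Re}u=a^{-1}(a^2+|u|^2)\tanh(2\operatorname{Re}\psi)$ gives $0<(g+1)(\mu+1)\le g+|u|^2$. Since $|w|^2=|u|^2-c(\mu+1)+c^2$, it follows that
$$-1<\mu<|w|^2/g\tag{4.3}$$
throughout the disc. In particular, $w$ omits the values $0$ and $-1$.

To prove $\Gamma^2\ge\|N\|$, we may replace $u(z)$ by $u(rz)$ and afterwards let $r\uparrow1$. The eigenvalue assumption persists for $r$ close to one. So assume that $w$, $1/w$ and $1/(w+1)$ are analytic in the closed disc and that (4.3) holds there.

Put $M=N-I=\mathrm{Toep}(\mu)$. Its diagonal entries are $-d$, and its upper triangular part is $T=\mathrm{Toep}(w)$. We have
$$M=T+T^T+dI,\qquad M+I=(T+I)+(T+I)^T-(1-d)I.$$
Applying (4.1) to $1/w$ and to $1/(w+1)$ yields
$$T^{-T}MT^{-1}\preceq\mathrm{Toep}\Big(\frac{\mu}{|w|^2}\Big),\qquad(T+I)^{-T}(M+I)(T+I)^{-1}\succeq\mathrm{Toep}\Big(\frac{\mu+1}{|w+1|^2}\Big).$$
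The function $\varphi=g\mu_+/|w|^2$ satisfies $0\le\varphi<1$ by (4.3). It also satisfies
$$\varphi\,|w+1|^2=g\mu_++\varphi\,(\mu+1-d)<(g+1)(\mu+1).$$
Thus, for small $\delta>0$, the matrix $\Phi=\mathrm{Toep}(\varphi+\delta)$ obeys $0\prec\Phi\prec I$ and
$$\Phi_0:=gT^{-T}MT^{-1}\preceq\Phi\preceq(g+1)(T+I)^{-T}(M+I)(T+I)^{-1}.$$
To reduce the rank, put
$$\Phi_1=\Phi^{1/2}\big(\Phi^{-1/2}\Phi_0\Phi^{-1/2}\big)_+\Phi^{1/2}.$$
Then $\Phi_1\succeq0$ and $\Phi_0\preceq\Phi_1\preceq\Phi$. The rank of $\Phi_1$ is the number of positive eigenvalues of $M$, which is at most $k$. Writing $\Phi_1=YY^T$ with $Y\in\mathbb R^{p\times k}$, we obtain (2.5). Theorem 2.3 gives $\Gamma^2\ge\|N\|$.

For the second inequality in (4.2), return to the original $u$ and fix $z$ in the disc. On $|\xi|=1$, the polynomial $f(\xi)=\sum_{j=0}^{p-1}(\bar z\xi)^j$ satisfies $|f(\xi)|\ge(1-|z|^p)/|1-\bar z\xi|$. Hence
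$$\|N\|\,\frac{1-|z|^{2p}}{1-|z|^2}\ge\int|f|^2d\nu\ge(1-|z|^p)^2\,\frac{2\operatorname{Re}u(z)}{1-|z|^2}.$$
This says that $\|N\|\ge2\operatorname{Re}u(z)\tanh(\frac p2\ln\frac1{|z|})$. Finally,
$$\ln\frac1{|z|}=\operatorname{artanh}\frac{\sin2\pi x}{\cosh2\pi y}\ge\frac{\sin2\pi x}{\cosh2\pi y}.\qquad\square$$

In the examples we evaluate (4.2) with the formula
$$2\operatorname{Re}u=\frac{a\sinh(2\operatorname{Re}\psi)}{\sinh^2\operatorname{Re}\psi+\cos^2\operatorname{Im}\psi}.\tag{4.4}$$
We also use a boundary case. Suppose that $\psi$ is analytic at $\mathrm iy$, with $\psi(\mathrm iy)=\mathrm i\pi/2$ and $\psi'(\mathrm iy)=b>0$. Then $u(x+\mathrm iy)\sim a/(bx)$ as $x\downarrow0$, and (4.2) becomes
$$\Gamma^2\ge\frac{2\pi ap}{b\cosh2\pi y}.\tag{4.5}$$

EXAMPLE 1 (*rank $k\ge s-1$*). The eigenvalue assumption of Theorem 4.1 is now automatic. Take $\psi(\zeta)=a\zeta/R^2$. With $y=\pi R^2/(2a)$, inequality (4.5) gives the explicit bound
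$$\Gamma^2\ge\frac{2\pi R^2(s-1)}{\cosh\big(\pi^2R^2/\sqrt{R^2-1}\big)}.$$
Suppose $R\ge2$. Then $R^2/a\le R+1$, so the right side is at least a constant times $R^2se^{-\pi^2R}$.

Next use (4.2) with $x=1/4$ and $y=(\pi^2R-L_+)/(2\pi)$, where $L=\pi^2R-\ln s$. Since $2\pi y\le\ln s$, the hyperbolic tangent in (4.2) is at least $\tanh(1/4)$. Also
$$\operatorname{Re}\psi=\frac a{4R^2},\qquad\operatorname{Im}\psi=\frac aR\Big(\frac\pi2-\frac{L_+}{2\pi R}\Big).$$
The numerator in (4.4) is at least $3/8$, and the denominator is $O((1+L_+)^2/R^2)$. Thus $\Gamma$ is also at least a constant times $R/(1+L_+)$.

For $1<R<2$ we use the bounds at $R=2$, since $\Gamma$ is nonincreasing in $R$ by (2.1). This completes the proof of Theorem 1.2. □

EXAMPLE 2 (*the case $\alpha>0$ of Theorem 1.1*). We slow the initial growth of $\psi$ so that $N$ has few eigenvalues above one. Fix $0<\eta<\min\{1,\alpha/3\}$. Let $h_0$ be the continuous odd function with
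$$h_0'(t)=\begin{cases}(1+t^2)^{-1},&|t|<\beta+2\eta,\\1,&|t|>\beta+2\eta.\end{cases}$$
Let $h$ be the convolution of $(1-\eta)h_0$ with a centered Gaussian density of variance $\delta$. Then $h$ is odd and entire, and $h''$ is bounded on $|\operatorname{Im}t|\le1$. On the real line, $0<\inf h'\le\sup h'\le1-\eta$.

As $\delta\to0$, we have $h\to(1-\eta)h_0$ uniformly on the real line, and the derivatives converge locally uniformly away from $\pm(\beta+2\eta)$. Fix $\delta$ small enough that
$$|h(t)|<\pi/2,\qquad h'(t)\sec^2h(t)\le1-\eta/2\qquad(|t|\le\beta+\eta).\tag{4.6}$$

Take $\psi(\zeta)=\mathrm i\,h(-\mathrm i\zeta/R)$, which is real for real $\zeta$. Uniformly for $0\le x\le1/2$ and real $t$,
$$\psi(x+\mathrm iRt)=\mathrm i\,h(t)+\frac xRh'(t)+O\Big(\frac{x^2}{R^2}\Big).$$
Hence $0<\operatorname{Re}\psi\le a/(2R^2)$ on $\mathcal S$ for large $R$. By (4.4),
$$2\operatorname{Re}u(x+\mathrm iRt)\to2x\,h'(t)\sec^2h(t),\tag{4.7}$$
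uniformly for $0\le x\le1/2$ and for $t$ in any compact interval on which $|h|<\pi/2$.

We check the eigenvalue assumption. Put $y_1=(\beta+\eta)R$. The part $|y|\le y_1$ of the boundary of $\mathcal S$ corresponds to two arcs across which $u$ is analytic. By (4.6) and (4.7), $\nu$ has density at most $1-\eta/3$ there for large $R$, relative to normalized arc length.

The two remaining arcs lie within $O(e^{-2\pi y_1})$ of $\pm\mathrm i$. On the respective arc, the Poisson kernel of $z=\pm\mathrm i\tanh\pi y_1$ is at least a constant times $e^{2\pi y_1}$. These two points correspond to $\zeta=1/4\pm\mathrm iy_1$, where $2\operatorname{Re}u$ is bounded by (4.7). So the remaining arcs have $\nu$-measure $O(e^{-2\pi y_1})$. It follows that
$$N\preceq(1-\eta/3)I+N_1,\qquad N_1\succeq0,\qquad\operatorname{tr}N_1=O(se^{-2\pi y_1})=o(k).$$
At most $3\operatorname{tr}N_1/\eta$ eigenvalues of $N$ can therefore lie in $[1,\infty)$, and Theorem 4.1 applies for large $R$.

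Suppose first that $\theta\le\pi/2$, and put $t_0=\alpha+\beta-\eta$. Then
$$h_0'(t_0)=1,\qquad\theta-3\eta\le h_0(t_0)\le\theta-\eta,\qquad pe^{-2\pi Rt_0}\to\infty.$$
For small $\delta$ and each fixed $0<x<1/2$, (4.2) and (4.7) give $\liminf\Gamma^2\ge2x\,h'(t_0)\sec^2h(t_0)$. Let $x\to1/2$, then $\delta\to0$, then $\eta\to0$. We obtain $\liminf\Gamma\ge\sec\theta$ if $\theta<\pi/2$, and $\Gamma\to\infty$ if $\theta=\pi/2$.

Suppose next that $\theta>\pi/2$, and define $t_1$ by $h(t_1)=\pi/2$. Inequality (4.5), with $y=Rt_1$ and $b=h'(t_1)/R$, gives $\Gamma^2\ge pe^{-2\pi Rt_1}$ for large $R$. As $\delta\to0$ and then $\eta\to0$, we have $t_1\to\beta+\pi/2-\arctan\beta$. Hence $\liminf R^{-1}\ln\Gamma\ge\pi(\theta-\pi/2)$.

EXAMPLE 3 (*the case $\alpha=0$ of Theorem 1.1*). Here $\sec^2\theta=1+\beta^2$, and a matrix $Y$ of rank one suffices. Let $E=\mathrm{Toep}(\operatorname{sign}\operatorname{Re}z)$. Then $\|E\|\le1$, the main diagonal of $E$ is zero, and its $d$th diagonal is $2\sin(\pi d/2)/(\pi d)$. Testing on the vector $(\mathrm i^j)_{j=1}^p$ gives
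$$\|\mathcal T(E)\|\ge\frac2\pi\sum_{d<p,\ d\text{ odd}}\Big(\frac1d-\frac1p\Big)=\frac{\ln p}\pi-O(1).$$
With Lemma 3.1, this shows that $\|\mathcal T(E)\|/R\to2\beta$.

Fix $0<\eta<1/2$. Put $M_0=-\frac12I+(\frac12-\eta)E$, and let $T_0$ be its upper triangular part. Choose real unit vectors $f,v$ with $T_0^Tf=\|T_0\|v$. Define
$$b=(1-\eta)\|T_0\|/R,\qquad M_1=(I-vv^T)M_0(I-vv^T)-\eta vv^T,$$
$$M=M_1+b^2vv^T,\qquad Y=[(1-\eta)f,0,\dots,0].$$
Then $b\to(1-\eta)(1-2\eta)\beta$, and the spectrum of $M_1$ lies in $[-1+\eta,-\eta]$.

The difference $M-M_0$ has rank at most two and bounded norm, hence bounded Frobenius norm. So the upper triangular part $T$ of $M$ satisfies $\|T-T_0\|=O(1)$. Both right sides in (2.5) therefore equal $b^2vv^T+o(1)$ in norm. By the location of the spectrum of $M_1$, both inequalities hold for large $R$. The diagonal entries of $M$ are bounded, so they are eventually less than $g$.

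Theorem 2.3 now gives $\Gamma^2\ge1+b^2-\eta$. Letting $\eta\to0$ yields $\liminf\Gamma^2\ge1+\beta^2$.

Examples 2 and 3 establish the lower bounds for $\Gamma$ in Theorem 1.1. Those for $\Delta$ follow from $\Delta^2\ge2\epsilon(\Gamma^2-1)$, which is part of Lemma 2.4. This completes the proof of Theorem 1.1. □

REMARK. Keeping extra singular vectors does not change either theorem. Suppose that $B_1,\dots,B_{s-1}$ are truncated at a rank $k'\ge k$, with ties broken arbitrarily, and that $B_s$ is truncated at rank $k$. The upper bound proofs apply unchanged, with $F$ consisting of the $k$ leading eigenvectors of $H_{11}$. For the lower bounds, replace $H$ by $\operatorname{diag}(0_{k'-k},H)$ and assign the new coordinates to the first block. Their eigenvalue $0$ is at least every discarded eigenvalue, so they can occupy the extra places until the last step.
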